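\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Multi-agent Q-Learning of Channel Selection by Identical Users:\\ The Learning Delay at Low Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two secondary users that run the same Q-learning program from the same initial values can be separated only by random exploration. In this paper, the time this takes is determined for two channels, Boltzmann exploration at temperature $\gamma$ and step factor $\alpha_0/t$. Let $\Lambda=\log_2(1/\gamma)$. For all positive initial values and almost every $\alpha_0\in(0,1)$, users that collide in the first slot have a learning delay asymptotic, in probability as $\gamma\to0$, to $\sqrt{\Lambda}\,2^{\sqrt{2\Lambda}}/(2^{1+\alpha_0/2}e)$. Thus cooling eventually slows the learning, by a law that involves neither the rewards nor the initial values. To first order, no jammer can block a user for longer than its own copy does. The proof uses the Thue--Morse structure of the collisions, a transversality property in $\alpha_0$ and a bound on the probability of every sequence of channel choices. For independent uniform initial values, the limiting delay is shown to have a power law tail, and the mean delay diverges under cooling when $\alpha_0\le1/2$.
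\end{abstract}

\section{Introduction}
A cognitive radio system lets secondary users borrow channels that their owners leave idle. When such channels come and go quickly, there is little time to negotiate over them. Li \cite{Li2009} proposed that each user instead learn from its own collisions, by Q-learning with Boltzmann exploration, and studied the case of two users and two channels. Two questions arise for such a scheme:
\begin{itemize}
\item Convergence, i.e. whether the strategies of the users settle.
\item Delay, i.e. how many slots pass before the users prefer different channels.
\end{itemize}

Convergence has been studied extensively through averaged deterministic dynamics \cite{Li2009,Leslie2005,Kianercy2012,Goll2025}. The delay is examined in \cite{Li2009} by simulation, with step factor $\alpha_0/t$ and random initial values, and there it improves as the temperature $\gamma$ is lowered. However, radios of the same make will normally start from the \emph{same} values. A collision changes both copies in the same way, so the users remain identical until exploration separates them. The averaged dynamics do not describe this phase at low temperature, since a single update is then much larger than $\gamma$. Similar locking has been reported for selfish bandit algorithms \cite{Besson2018,Boursier2019}, but we know of no analysis of its duration under Q-learning.

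Motivated by this, we ask how long identical users keep colliding. The answer (Proposition \ref{prop:main}) is that, as $\gamma\to0$, the delay concentrates at
\begin{equation}\label{eq:T}
T_\gamma=\frac{\sqrt{\Lambda}\;2^{\sqrt{2\Lambda}}}{2^{1+\alpha_0/2}\,e},\qquad \Lambda=\log_2\frac1\gamma .
\end{equation}
This is larger than every power of $\ln(1/\gamma)$ and smaller than every positive power of $1/\gamma$. The result holds for every positive initialization and almost every $\alpha_0$. If the two channels start with equal values, the first slot is a fair coin toss, and the result applies when that slot is a collision. Moreover, $T_\gamma$ bounds the time to the first successful transmission against any opponent. We also find the tail of the delay for independent initial values (Proposition \ref{prop:random}), and show that the usual step factor based on visit counts makes the delay at least polynomial in $1/\gamma$ for almost all initial values (Proposition \ref{prop:counter}).

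The closest earlier work is in number theory. During collisions, the logarithm of the ratio of a user's two $Q$-values is a signed sum of nearly harmonic terms. Bettin, Molteni and Sanna \cite{BMS2020} discovered that the signs in the greedy approximation of a real number by $\sum\pm1/n$ form Thue--Morse blocks. They proved that, for almost every target, the error $e_n$ satisfies $\liminf\ln|e_n|/\ln^2n=-1/\ln4$. Other weights are treated in \cite{Cooper2013,Steinerberger2025}. We take the block structure and the iterated differences from \cite{BMS2020}. Their theorem suggests the leading term of $\ln T_\gamma$, but does not determine the order of $T_\gamma$. It also says nothing about a prescribed initialization, and it does not allow the non-greedy moves that both users may make together. All the estimates that we need are proved below.

Section \ref{sec:model} gives the system model and Section \ref{sec:Q} the learning rule. Section \ref{sec:intuition} explains the result informally and Section \ref{sec:proof} proves it. Other initial values and step factors are treated in Section \ref{sec:other}, and Section \ref{sec:conclusion} concludes.

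\section{System Model}\label{sec:model}
We use the model of \cite{Li2009}. In each slot $t=1,2,\ldots$, each of the users $A$ and $B$ transmits on channel 1 or 2. User $i$ earns $R_{ij}>0$ if it is alone on channel $j$, and earns 0 in a collision. We assume the following.
\begin{itemize}
\item Both channels are always free of primary users, and the rewards are constant.
\item The users exchange no messages. Given the past, their choices in a slot are independent.
\end{itemize}

Positive constants $c,C$ may change from line to line. They never depend on $\gamma$, on time, or on the block level $k$ introduced below. We write $f\asymp g$ for $cg\le f\le Cg$.

\section{$Q$-learning and Learning Delay}\label{sec:Q}
\subsection{Exploration and Updating}
User $i$ starts from values $Q_{i1}(1),Q_{i2}(1)>0$. In slot $t$ it selects channel $j$ with probability proportional to $e^{Q_{ij}(t)/\gamma}$. On receiving the reward $r_i(t)$, it updates only the selected channel:
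\begin{equation}
Q_{ij}(t+1)=\Big(1-\frac{\alpha_0}{t}\Big)Q_{ij}(t)+\frac{\alpha_0}{t}\,r_i(t),\qquad 0<\alpha_0<1 .
\end{equation}
We abbreviate $\alpha_0$ to $\alpha$. The initial values of $A$ do not depend on $\gamma$. The users are called \emph{identical} if $Q_{Bj}(1)=Q_{Aj}(1)+O(\gamma)$ for $j=1,2$. Their rewards may differ.

\subsection{Learning Delay}
As in \cite{Li2009}, the \emph{learning delay} $D$ is the first slot in which the probability of selecting channel 1 is above $0.95$ for one user and below $0.05$ for the other. We denote by $\tau$ the first slot without a collision.

\subsection{Dynamics During Collisions}
Record the choices of $A$ as a word $w$, with $w_t=+1$ for channel 1 and $w_t=-1$ for channel 2. Put
\[
x=\ln\frac{Q_{A1}(1)}{Q_{A2}(1)},\qquad y_t=\frac1\alpha\ln\frac{Q_{A1}(t)}{Q_{A2}(t)} .
\]
After renaming the channels, we may assume $x\ge0$. As long as all slots are collisions,
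\begin{equation}\label{eq:y}
y_1=\frac x\alpha,\qquad y_{t+1}=y_t-w_th(t),\qquad h(t)=-\frac1\alpha\ln\Big(1-\frac\alpha t\Big).
\end{equation}
The geometric mean $\bar Q(t)$ of the two values of $A$ does not depend on $w$, since
\begin{equation}\label{eq:p}
\bar Q(t)=\bar Q(1)\sqrt{p_t},\qquad p_t=\prod_{s<t}\Big(1-\frac\alpha s\Big)\sim\frac{t^{-\alpha}}{\Gamma(1-\alpha)} .
\end{equation}

The \emph{greedy} choice is $+1$ if $y_t\ge0$ and $-1$ otherwise. The \emph{greedy word} is obtained from (\ref{eq:y}) by always making this choice. The other choice has probability $1/(1+e^{G_t})$, where
\[
G_t=\frac{|Q_{A1}(t)-Q_{A2}(t)|}{\gamma}=\frac{2\bar Q(t)}{\gamma}\sinh\frac{\alpha|y_t|}{2}.
\]
In particular,
\begin{equation}\label{eq:G}
G_t\ge\frac{\alpha\bar Q(t)|y_t|}{\gamma},\qquad\text{and}\qquad G_t\le\frac{2\alpha\bar Q(t)|y_t|}{\gamma}\quad\text{if }|y_t|\le1 .
\end{equation}

\section{Intuition on the Delay}\label{sec:intuition}
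The Metrick--Polak plot of \cite{Li2009} has coordinates $\mu_i=Q_{i1}/Q_{i2}$, $i=A,B$. A collision multiplies both coordinates by the same factor. Hence exactly identical users stay on the diagonal. They jump back and forth between the two regions in which they prefer the same channel, and they are likely to separate only when a jump lands very near the center $(1,1)$.

The jumps have size about $1/t$, but they cancel very accurately. For example, with $\alpha_0=1/2$ and equal initial values, the greedy channels are
\[
1\;2222\;12\;1221\;1221\;2112\;\ldots,
\]
and $\mu_A$ is already about $1.0002$ in slot 12. The pattern $12$ moves $y_t$ by a first difference of $h$, the pattern $1221$ by a second difference, and the Thue--Morse block of length $2^k$ by about
\begin{equation}\label{eq:theta}
\theta_k(t)=k!\,2^{k(k-1)/2}\,t^{-k-1}.
\end{equation}
One may therefore expect the closest approach by time $t$ to be about $\Theta(t)=\min_{k\ge0}\theta_k(t)$. By (\ref{eq:p}) and (\ref{eq:G}), the users should then separate when $t^{-\alpha/2}\Theta(t)\approx\gamma$, which leads to (\ref{eq:T}).

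A proof has to exclude three events: an accidental close approach much earlier, a word that stays with short blocks for too long, and a joint exploration that destroys the blocks without separating the users.

\section{Thue--Morse Block Based Analysis}\label{sec:proof}
In this section, we first estimate $\Theta$ and describe the blocks. Then we count the greedy words, which excludes the first two events for almost every parameter. Finally, we include the exploration.

\subsection{The Scale $\Theta$}
Since $\theta_{k+1}(t)/\theta_k(t)=(k+1)2^k/t$, a minimizing index $k=k(t)$ satisfies $k2^{k-1}\le t\le(k+1)2^k$. Thus $k(t)\sim\log_2t$, and
\begin{equation}\label{eq:near}
\theta_{k-1}(t)\asymp\Theta(t)\qquad\text{whenever }t\asymp k2^k .
\end{equation}
Comparing each minimum with the other minimizing index gives
\begin{equation}\label{eq:ratio}
\rho^{-k(\rho t)-1}\le\frac{\Theta(\rho t)}{\Theta(t)}\le\rho^{-k(t)-1},\qquad\rho\ge1 .
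\end{equation}

Write $t=z2^z$, so that $k(t)=z+O(1)$. By (\ref{eq:theta}) and Stirling's formula, the decreasing function $F(t)=t^{-\alpha/2}\Theta(t)$ satisfies
\[
-\log_2F(t)=\frac{z^2}2+bz+O(\ln z),\qquad b=\frac{3+\alpha}2+\log_2e .
\]
Hence the root of $F(t)=\gamma$ has $z=\sqrt{2\Lambda}-b+o(1)$, i.e. $t\sim T_\gamma$. By (\ref{eq:ratio}), for each $\epsilon\in(0,1)$ there is $c>0$ such that, for small $\gamma$,
\begin{equation}\label{eq:window}
F((1-\epsilon)T_\gamma)\ge\gamma T_\gamma^{c},\qquad F((1+\epsilon)T_\gamma)\le\gamma T_\gamma^{-c}.
\end{equation}

\subsection{Blocks}
This subsection adapts the calculus of \cite[Sec.~3]{BMS2020} to our weights, with the margins needed later. Let $\varepsilon_n=\pm1$ according as the number of binary ones of $n$ is even or odd. Put
\[
\mathbf b_k=(\varepsilon_0,\ldots,\varepsilon_{2^k-1}),\qquad \sigma_n(t)=\sum_{m=0}^{n-1}\varepsilon_mh(t+m),\qquad H_k=\sigma_{2^k}.
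\]
Since $\mathbf b_{k+1}=(\mathbf b_k,-\mathbf b_k)$, we have $H_{k+1}(t)=H_k(t)-H_k(t+2^k)$. Let $\xi,\xi_0,\xi_1,\ldots$ be independent and uniform on $[0,1]$. Then $h(t)=E[(t-\alpha\xi)^{-1}]$, and by induction
\[
H_k(t)=k!\,2^{k(k-1)/2}\,E\Big[\Big(t-\alpha\xi+\sum_{j<k}2^j\xi_j\Big)^{-k-1}\Big].
\]
Thus $H_k(t)$ is positive, and it decreases in both $t$ and $k$. The random shift lies in $(-1,2^k)$. Therefore, for $t\ge2$ and $u\ge0$,
\begin{align}
H_k(t+u)&\ge e^{-(k+1)u/(t-1)}H_k(t),\label{eq:slow}\\
e^{-1}\theta_k(t)\le H_k(t)&\le e^2\theta_k(t)\qquad\text{if }t\ge(k+1)2^k.\label{eq:size}
\end{align}

Define $S_k(t)=\sum_{m\ge0}H_k(t+m2^k)$, which is finite for $k\ge1$ and infinite for $k=0$. By the definition and by telescoping,
\begin{equation}\label{eq:S}
S_k(t)=H_k(t)+S_k(t+2^k),\qquad S_{k+1}(t)+S_{k+1}(t+2^k)=H_k(t).
\end{equation}
It follows that $H_k/2\le S_{k+1}<H_k<S_k$. Let $t_k=100(k+1)2^k$, and note that $2t_k\le t_{k+1}\le4t_k$. Applying (\ref{eq:slow}) to five terms of the sum gives
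\begin{equation}\label{eq:room}
S_k(t+2^k)\ge4H_k(t),\qquad t\ge t_k .
\end{equation}

\begin{proposition}\label{prop:block}
Let $t\ge t_k$ and $|y|\le S_k(t)$. Then
\begin{equation}\label{eq:inside}
\varepsilon_n\,(y-\sigma_n(t))\ge S_k(t+n),\qquad 0<n<2^k .
\end{equation}
If also $y\ge-S_k(t)/2$, then $|y-H_k(t)|\le S_k(t+2^k)$.
\end{proposition}
\begin{IEEEproof}
There is nothing to prove for $k=0$. Assume (\ref{eq:inside}) at level $k$, and let $t\ge t_{k+1}$ and $|y|\le S_{k+1}(t)$. The cases $n<2^k$ follow from $S_{k+1}<S_k$. Put $y'=H_k(t)-y$. By (\ref{eq:S}) and (\ref{eq:room}),
\[
S_{k+1}(t+2^k)\le y'\le2H_k(t)\le S_k(t+2^k).
\]
The first inequality is the case $n=2^k$. For $n=2^k+m$ with $0<m<2^k$, we have $\varepsilon_n(y-\sigma_n(t))=\varepsilon_m(y'-\sigma_m(t+2^k))$, and the induction hypothesis applies to $y'$.

For the last claim, (\ref{eq:S}) gives
\[
-\tfrac12S_k(t+2^k)-\tfrac32H_k(t)\le y-H_k(t)\le S_k(t+2^k),
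\]
and we apply (\ref{eq:room}).
\end{IEEEproof}

From here to the end of Section \ref{sec:typical}, $y_t$ follows the greedy word. For $k\ge1$, let $n_k\le\infty$ be the first $t\ge t_k$ with $|y_t|\le S_k(t)$. We call the slots $n_k+m2^k$, $m\ge0$, the \emph{$k$-boundaries}. They have three properties.
\begin{itemize}
\item[(P1)] At each $k$-boundary, $|y_t|\le S_k(t)$ and a block $\pm\mathbf b_k$ starts. This follows from Proposition \ref{prop:block}. If $n_{k+1}$ is finite, it is a $k$-boundary, because $n_{k+1}\ge n_k$ and $|y_t|\ge S_k(t)>S_{k+1}(t)$ inside the blocks.
\item[(P2)] The blocks starting at the $k$-boundaries in $[t_{k+1},n_{k+1})$ all have the same sign. Indeed, $|y_t|>S_{k+1}(t)$ on this interval, and $y_t>S_{k+1}(t)$ implies $y_t-H_k(t)>-S_{k+1}(t+2^k)$ by (\ref{eq:S}).
\item[(P3)] If $w_t\ne w_{t+1}$ and $t\ge t_1$, then $n_1\le t+1$, because $|y_t|+|y_{t+1}|=h(t)=S_1(t)+S_1(t+1)$. Since $\sum h(t)=\infty$, such a $t$ exists, and so $n_1<\infty$.
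\end{itemize}

We also need to know that close approaches to zero are well separated in time. Let $g(t)=0.8\,t/\log_2t$. It will matter that $0.8>\ln2$.

\begin{proposition}\label{prop:return}
For large $t$, uniformly in $\alpha$ and $x$, if $|y_t|\le\Theta(t)/25$, then $|y_{t+n}|>\Theta(t)/25$ for $1\le n\le g(t)$.
\end{proposition}
\begin{IEEEproof}
Write $n=2^{j_1}+\cdots+2^{j_q}$ with $j_1>\cdots>j_q$. Splitting the sum into blocks gives
\[
-\varepsilon_n\sigma_n(t)=d_q-d_{q-1}+\cdots\pm d_1,\qquad d_i=H_{j_i}(t+2^{j_1}+\cdots+2^{j_{i-1}}).
\]
For $1\le j\le j_1$ we have $j2^{j-1}\le0.4t$. Since $e^{-0.4}>2/3$, (\ref{eq:slow}) gives $H_{j-1}(u+2^{j-1})\ge\frac23H_{j-1}(u)$ for all $u\ge t$, when $t$ is large. Hence
\[
H_j(u)\le\tfrac13H_{j-1}(u)\le\tfrac34H_{j-1}(u+2^j).
\]
It follows that $d_i\le\frac34d_{i+1}$. Using (\ref{eq:size}), we obtain
\[
-\varepsilon_n\sigma_n(t)\ge\frac{d_q}4\ge\frac{d_1}4\ge\frac{\Theta(t)}{4e}>\frac{2\Theta(t)}{25}.
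\]
Suppose $w_t=+1$; the other case is symmetric. Induction on $n$ now shows that $y_{t+n}=y_t-\sigma_n(t)$, that it has sign $\varepsilon_n$, and that its modulus exceeds $\Theta(t)/25$.
\end{IEEEproof}

\subsection{Transversality and the Number of Words}
Let $\lambda$ be one of the parameters $\alpha$ and $x$, the other being fixed. It ranges over a compact interval $I$ in $(0,1)$ or $(0,\infty)$, respectively. For any finite word with $w_1=+1$, put $f_w(\lambda)=x/\alpha-\sum_sw_sh(s)$. We claim that
\begin{equation}\label{eq:trans}
c\le|f_w'(\lambda)|\le C\qquad\text{on }I,\text{ uniformly in }w .
\end{equation}
This is clear for $\lambda=x$. For $\lambda=\alpha$, the expansion $h(s)=\sum_{n\ge0}\alpha^n/((n+1)s^{n+1})$ shows that $\partial_\alpha h(1)\ge1/2$ and $0<\partial_\alpha h(s)\le s^{-2}\partial_\alpha h(1)$. The upper bound follows. Moreover, the first slot outweighs all the others:
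\[
-f_w'(\alpha)\ge\frac x{\alpha^2}+\Big(1-\sum_{s\ge2}s^{-2}\Big)\partial_\alpha h(1)\ge1-\frac{\pi^2}{12}>0 .
\]
This holds for every $x\ge0$, which is what allows us to treat every initialization.

Call $\lambda$ a \emph{cut point} of slot $s\ge2$ if $y_s(\lambda)=0$. The \emph{cells of order $t$} are the components of the interior of $I$ after the cut points of the slots $s<t$ are removed. By induction, $w_1,\ldots,w_{t-1}$ are constant on such a cell. So $y_t=f_w$ has at most one zero in it, and $w_t$ changes across that zero. In particular, different cells carry different words. Let $N(t)$ be the number of cells of order $t$.

\begin{proposition}\label{prop:count}
$N(t)\le C/\Theta(t)$.
\end{proposition}
\begin{IEEEproof}
We compare the rate of cutting with the rate of expansion, in the manner of Lasota and Yorke \cite{Lasota1973}. Take a large integer $r_1$ and set $r_{i+1}=r_i+\lfloor g(r_i)\rfloor$. By (\ref{eq:ratio}),
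\begin{equation}\label{eq:grid}
\Theta(r_{i+1})/\Theta(r_i)\to e^{-0.8}<1/2 .
\end{equation}

At most $2N(r_i)$ cells of order $r_{i+1}$ share an endpoint with the cell of order $r_i$ that contains them. The endpoints of any other cell $J$ of order $r_{i+1}$ are first cut in two different slots $s<s'$ in $[r_i,r_{i+1})$. By (\ref{eq:trans}), both $|y_s|$ and $|y_{s'}|$ are at most $C|J|$ on $J$. Since $s'-s\le g(s)$, Proposition \ref{prop:return} gives $|J|\ge c\Theta(s)\ge c\Theta(r_{i+1})$. Therefore
\[
N(r_{i+1})\le2N(r_i)+C/\Theta(r_{i+1}).
\]
By (\ref{eq:grid}), $N(r_i)\Theta(r_i)$ is bounded. Intermediate times follow from monotonicity and (\ref{eq:grid}).
\end{IEEEproof}

\subsection{Typical Parameters}\label{sec:typical}
\begin{proposition}\label{prop:typical}
For almost every $\lambda$:
\begin{itemize}
\item[(a)] there is $c=c(\lambda)>0$ such that $|y_t|\ge c\,\Theta(t)/\ln^4t$ for all $t\ge2$;
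\item[(b)] $n_k\le4t_k$ for all large $k$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
It suffices to work on $I$, and we discard the countably many cut points.

(a) On a cell of order $r_i$, each $y_s$ with $2\le s<r_i$ has constant sign. By (\ref{eq:trans}), $|y_s|$ is at least $c$ times the distance to the boundary of the cell. Hence, by Proposition \ref{prop:count}, the set where $\min_{2\le s<r_i}|y_s|<\Theta(r_i)/i^2$ has measure $O(i^{-2})$. Since $i\asymp\ln^2r_i$, the Borel--Cantelli lemma and (\ref{eq:grid}) give (a).

(b) Suppose that the word of a cell $J$ contains $\pm\mathbf b_k$ starting at a slot $u\ge t_k$. Throughout $J$, the numbers $y_u$ and $y_{u+2^{k-1}}$ have opposite signs and differ by $H_{k-1}(u)$. So (\ref{eq:size}) and (\ref{eq:trans}) give
\begin{equation}\label{eq:length}
|J|\le C\theta_{k-1}(u).
\end{equation}
Call level $k$ \emph{timely} if $n_k\le4t_k$.

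First, consider the parameters for which $k$ is timely and $k+1$ is not, and put $t=4t_k$. Then $t\ge t_{k+1}$ and $n_{k+1}>2t$. By (P1) and (P2), the word has period $2^k$ on $[t+2^k,2t)$. Thus the word before slot $2t$ is determined by the word before slot $t+2^{k+1}$, and it contains a block $\pm\mathbf b_k$ starting no earlier than $2t-2^{k+1}$. By (\ref{eq:length}), Proposition \ref{prop:count} and (\ref{eq:near}), these parameters have measure at most
\[
CN(t+2^{k+1})\,\theta_{k-1}(2t-2^{k+1})\le C\Big(\frac{t+2^{k+1}}{2t-2^{k+1}}\Big)^k\le C\Big(\frac23\Big)^k .
\]
By Borel--Cantelli, for almost every $\lambda$, each sufficiently high timely level is followed by a timely level.

It remains to show that the parameters with only finitely many timely levels form a null set. For such a parameter, let $j$ be the last timely level, or $j=1$ if there is none. Then $n_j<\infty$, using (P3) in the latter case. Let $n$ be the first $j$-boundary that is at least $t_{j+1}$. There are countably many pairs $(j,n)$, so we fix one and let constants depend on it.

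For $i>j$ we have $n_i>4t_i\ge t_{i+1}$. By (P1) and (P2), the word from slot $n$ on consists of a run of $m_j\ge0$ equal blocks $\pm\mathbf b_j$, then a run of $m_{j+1}\ge0$ equal blocks $\pm\mathbf b_{j+1}$, and so on, possibly ending with an infinite run. Take $t=4t_\ell$ with $\ell$ large. Since $t<n_\ell$, slot $t$ lies in a block of some level $k$ with $j\le k<\ell$.

For given $k$, the word up to the end of this block is determined by the symbols before $n$, by $k-j+1$ signs, and by $m_j,\ldots,m_{k-1}$. These integers satisfy $\sum m_i2^i\le t$. Comparison with the volume of a simplex shows that there are at most
\[
\frac{(t+2^k)^{k-j}}{(k-j)!\prod_{i=j}^{k-1}2^i}\le\frac{C\,t^{k-j}}{(k-j)!\,2^{k(k-1)/2}}
\]
choices for them, where we used $k2^k\le t$. By (\ref{eq:length}), each resulting cell has length at most $C\theta_{k-1}(t-2^k)\le C\theta_{k-1}(t)$. The total measure is therefore at most
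\[
C\sum_{k=j}^{\ell-1}\frac{2^k\,t^{k-j}}{(k-j)!\,2^{k(k-1)/2}}\cdot\frac{(k-1)!\,2^{(k-1)(k-2)/2}}{t^k}\le C\Big(\frac\ell t\Big)^j,
\]
which tends to zero as $\ell\to\infty$.
\end{IEEEproof}

\subsection{Exploration and the Delay}
We can now prove the main result. Note that, for identical users, the probability of a collision in slot 1 tends to 1 if $x\ne0$ and equals $1/2$ if $x=0$.

\begin{proposition}\label{prop:main}
Fix any $Q_{A1}(1),Q_{A2}(1)>0$. For almost every $\alpha_0\in(0,1)$ and all rewards, the following hold as $\gamma\to0$.
\begin{itemize}
\item[(a)] For every $\epsilon>0$, $P(\tau>(1+\epsilon)T_\gamma)\to0$, uniformly over all strategies of user $B$, including those that know the $Q$-values of $A$.
\item[(b)] If the users are identical, then, conditionally on a collision in slot 1,
\[
D/T_\gamma\to1\qquad\text{and}\qquad\tau/T_\gamma\to1\qquad\text{in probability.}
\]
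\end{itemize}
The same holds for every fixed $\alpha_0\in(0,1)$ and almost every ratio $Q_{A1}(1)/Q_{A2}(1)$.
\end{proposition}
\begin{IEEEproof}
Take a parameter satisfying Proposition \ref{prop:typical}, write $T=T_\gamma$ and let $\epsilon<1/2$. If $x=0$, the two choices of $w_1$ are symmetric in (\ref{eq:y}), so we may take $w_1=+1$. If $x>0$, then $G_1\asymp1/\gamma$. By (\ref{eq:G}), Proposition \ref{prop:typical}(a) and (\ref{eq:window}), the greedy word satisfies
\begin{equation}\label{eq:early}
G_t\ge\frac{cF(t)}{\gamma\ln^4t}\ge T^{c'},\qquad 2\le t\le(1-\epsilon)T,
\end{equation}
for some $c'>0$ and all small $\gamma$.

(a) For a word $w$ of length $\lfloor(1+\epsilon)T\rfloor$, let $\pi_i(w)$ be the product over $t$ of the probability that user $i$ selects $w_t$, given that both users have followed $w$ so far. Each $\pi_i$ sums to 1 over the words. Hence
\[
P(\tau>(1+\epsilon)T)=\sum_w\pi_A(w)\pi_B(w)\le\max_w\pi_A(w).
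\]
Fix $U>0$. We show that $\pi_A(w)\ge e^{-U}$ is impossible for small $\gamma$. Such a word can be non-greedy only in slots with $G_t\le U$. By (\ref{eq:early}), it is greedy up to $(1-\epsilon)T$.

Let $K\ge8$ be a constant to be chosen, and take $k$ with $Kt_k\le T/2<Kt_{k+1}$. Define the decreasing function
\[
v(t)=\alpha\bar Q(t)S_k(t)/\gamma .
\]
On $[T/2,2T]$ we have $S_k\asymp\theta_{k-1}\asymp\Theta$, with constants depending on $K$. By (\ref{eq:window}), $v((1-\epsilon)T)\to\infty$ and $v((1+\epsilon)T)\to0$, where times are rounded down. By (\ref{eq:p}) and (\ref{eq:slow}),
\begin{equation}\label{eq:v}
v(t+2^k)\ge e^{-1/K}v(t),\qquad t\ge T/2 .
\end{equation}
Proposition \ref{prop:typical}(b) gives $n_k\le T/4$. Since $2^k=o(T)$, the greedy word has a $k$-boundary $t'\in[T/2,(1-\epsilon)T]$.

We claim that, along $w$, we have $|y_t|\le S_k(t)$ at every slot $t=t'+m2^k$, $m\ge0$, with $v(t)\ge2U$. This holds at $t'$. Suppose that it holds at $t$ and that $v(t+2^k)\ge2U$. By symmetry, let $w_t=+1$. If $y_t<0$, this choice is non-greedy, so (\ref{eq:G}) gives $|y_t|\le US_k(t)/v(t)\le S_k(t)/2$. Thus both parts of Proposition \ref{prop:block} apply, whether or not $w_t$ is greedy. If $w$ has followed $\mathbf b_k$ for $n$ slots, $0<n<2^k$, then by (\ref{eq:inside}) the next greedy choice is $\varepsilon_n$ and $G_{t+n}\ge v(t+n)>U$. So $w$ makes that choice. It therefore completes the block, and $|y_{t+2^k}|\le S_k(t+2^k)$. This proves the claim.

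By (\ref{eq:v}), at least $K\ln2-1$ of these slots have $2U\le v(t)\le4U$, and all of them precede $(1+\epsilon)T$. In each of them $G_t\le8U$ by (\ref{eq:G}), so either choice has probability at most $(1+e^{-8U})^{-1}$. Hence
\[
\pi_A(w)\le(1+e^{-8U})^{1-K\ln2}.
\]
This is less than $e^{-U}$ if $K$ is large enough in terms of $U$, which is the required contradiction.

(b) Collisions do not increase $|Q_{Aj}-Q_{Bj}|$, so these differences are $O(\gamma)$ up to slot $\tau$. By (\ref{eq:early}), along the greedy word both users prefer the same channel in the slots $2\le t\le(1-\epsilon)T$. The probability that either user leaves this word in one of those slots is $O(Te^{-T^{c'}})$. Hence, given a collision in slot 1, $\min(\tau,D)>(1-\epsilon)T$ with probability tending to 1.

In view of (a), it remains to show that $D\le\tau+1$ with probability tending to 1. Except with probability $4Te^{-T}$, no user selects, in the first $2T$ slots, a channel whose value is lower than its other value by more than $\gamma T$. In slot $\tau$ the users select different channels, so $|Q_{i1}(\tau)-Q_{i2}(\tau)|=O(\gamma T)$ for both of them. Since $\bar Q(\tau)\to0$ and $\gamma T\to0$, all four values tend to zero. The update in slot $\tau$ therefore raises each selected value by $(\alpha/\tau)(R_{ij}-o(1))\ge c/T$. In slot $\tau+1$, each user prefers the channel it has just used by a margin of at least $c/T-O(\gamma T)$. Since $\gamma T^2\to0$, this margin divided by $\gamma$ tends to infinity. Thus $D\le\tau+1$.
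\end{IEEEproof}

Some parameters must be excluded. If $x=\alpha S_1(1)$, then by (\ref{eq:S}) the greedy word alternates forever, with $|y_t|=S_1(t)\ge1/(2t)$. By (\ref{eq:G}) and a union bound, identical users then have $P(D>\gamma^{-\beta})\to1$ for every $\beta<2/(2+\alpha_0)$.

\section{Other Initial Values and Step Factors}\label{sec:other}
\subsection{Independent Initial Values}
The simulations in \cite{Li2009} start from random $Q$-values. With independent values, the typical delay stays bounded under cooling. Nevertheless, long runs of collisions remain likely enough to affect the moments.

\begin{proposition}\label{prop:random}
Let the four initial values be independent and uniform on $(0,1)$. For every $\alpha_0\in(0,1)$,
\begin{equation}\label{eq:tail}
\lim_{\gamma\to0}P(D>t)\sim\frac{t^{-2\alpha_0}}{2\,\Gamma(1-\alpha_0)^2}\qquad(t\to\infty).
\end{equation}
As $\gamma\to0$, $E[D^2]\to\infty$ for every $\alpha_0$, and $E[D]\to\infty$ for $\alpha_0\le1/2$. If $\alpha_0<1/2$, then $E[D]\ge c\,(\gamma\ln(1/\gamma))^{2-1/\alpha_0}$ for small $\gamma$.
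\end{proposition}
\begin{IEEEproof}
The initial log-ratios of the users are independent, with law $\nu$ of density $e^{-|x|}/2$. Ties have probability zero. Hence the limit in (\ref{eq:tail}) is the probability that the two greedy words agree in slots $1,\ldots,t$. This is $\sum_J\nu(J)^2$, where $J$ runs over the cells of order $t+1$ for $\lambda=x$ on the whole line. Here $f_w'=1/\alpha$, so (\ref{eq:length}) holds with one constant for all cells. Each of the two constant words has probability $p_t/2$. Together they contribute $p_t^2/2$, which gives the right side of (\ref{eq:tail}).

A cell containing a point with $n_2\le t-8$ has length $O(t^{-2})$, by (P1) and (\ref{eq:length}). Such cells contribute $O(t^{-2})$ in total.

For any other nonconstant word, let $m$ be the first slot after $t_2$ with $w_m\ne w_{m-1}$. For large $t$ we have $m\le t$, since $|y_s|\le h(1)$ after any change of sign and $\sum h(s)=\infty$. By (\ref{eq:y}), $|x|=\alpha\ln m+O(1)$ on the cell. By (P3) and (P2), the word has period 2 on $[m+1,t-8]$, so there are $O(1)$ such words for each $m$. Each changes sign within its last three slots, so its cell has length $O(1/t)$. These cells contribute
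\[
O\Big(t^{-2}\sum_{m\le t}m^{-2\alpha}\Big)=o(t^{-2\alpha}).
\]
This proves (\ref{eq:tail}), and Fatou's lemma gives the divergence of the moments.

Finally, let $t$ be the last slot with $p_t\ge(8/\alpha)\gamma\ln(1/\gamma)$, so that $t\asymp(\gamma\ln(1/\gamma))^{-1/\alpha}$. With probability $p_t^2/64$, both users have $Q_{i1}(1)\ge1/2$ and $Q_{i2}(1)\le p_t/4$. While they collide on channel 1, they then prefer it by at least $p_t/4$ up to slot $t$. The probability that either user leaves it by then is at most $2t\gamma^{2/\alpha}=o(1)$. Hence $E[D]\ge c\,t\,p_t^2$, which is the stated bound.
\end{IEEEproof}

\subsection{One Counter per Channel}
Q-learning is often run with step factor $\alpha_0/n$ at the $n$-th use of an action, instead of $\alpha_0/t$. For almost all initial values, this makes identical users much slower.

\begin{proposition}\label{prop:counter}
With this step factor, for every $\alpha_0\in(0,1)$ and almost every $x$, identical users satisfy $P(D>\gamma^{-\beta})\to1$ as $\gamma\to0$, for every $\beta<1/(2+\alpha_0)$.
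\end{proposition}
\begin{IEEEproof}
During collisions, $y_t-y_1$ now depends only on how often channel 1 has been used, so it takes at most $t$ values. By Borel--Cantelli, for almost every $x$ and every $\delta>0$, there is $c>0$ with $|y_t|\ge ct^{-2-\delta}$ for all $t$. Each $Q$-value is at least $ct^{-\alpha}$, so $G_t\ge ct^{-2-\alpha-\delta}/\gamma$. For small $\delta$, this is at least a positive power of $1/\gamma$ for all $t\le\gamma^{-\beta}$. The union bound in the proof of Proposition \ref{prop:main}(b) completes the argument.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusion}
We have determined the low temperature learning delay of two identical Q-learners on two channels, including its leading constant. The users collide along Thue--Morse blocks until a time that is deterministic to first order, and no opponent can prolong the initial collisions beyond it. Independent initial values keep the typical delay bounded but leave a power law tail. The results are asymptotic in $\gamma$, so they are compatible with the benefit of cooling seen at the temperatures simulated in \cite{Li2009}. Our proof does not decide whether a given parameter pair, such as $\alpha_0=1/2$ with equal initial values, is typical. The case of three or more channels also remains open.

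\end{document}
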